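# Noise-uniform Wasserstein bounds for the posterior of a non-linear Gaussian filter

Claude

*Autonomous unpublished manuscript*

**Abstract**—A Gaussian filter replaces the joint law of the state and the measurement with a Gaussian and then conditions on the data. Karvonen and Särkkä bounded the Wasserstein error of the first operation by a sum of two terms and left the second operation open. We show that the term which dominates in their examples can be deleted, and that the remaining term also controls the error of the filtering distribution, averaged over the measurement. The bounds have explicit constants, use only first derivatives, involve no inverse noise covariance, and are of optimal order in both the non-linearity and the dimension.

**Index Terms**—Gaussian filtering, Wasserstein distance, posterior stability, Poincaré inequalities, obstacle problem

## I. Introduction

The extended, unscented, and cubature Kalman filters share one design. Each fits a Gaussian to the joint distribution of the state and the next measurement, and reports the conditional distribution of this Gaussian. An error analysis must therefore explain how good the fit is and how much of its accuracy survives conditioning.

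The second question is the harder one, because two joint distributions can be close in Wasserstein distance while their conditionals are far apart. The usual remedy is to exploit the smoothing effect of the measurement noise. This leads to estimates that deteriorate as the sensor becomes more accurate.

### A. Prior work and contributions

Let $Z=(X,Y)$ consist of the state and the measurement, and let $\widetilde Z$ be the Gaussian used by the filter. Karvonen and Särkkä [1, Thm. 8] proved that
$$
\mathrm W_1(Z,\widetilde Z)\le C_1+C_2. \tag{1}
$$
The constant $C_1$ comes from a second order Poincaré inequality and contains fourth moments of Hessians and the inverse of a joint covariance matrix. The constant $C_2$ is recalled in (8). In their two examples the bound is 2267 and 663, while $C_2\approx\sqrt2$. They close by raising the problem of comparing the conditional distributions.

For a Gaussian prediction, Morelande and García-Fernández [2] computed the Kullback–Leibler divergence of $Z$ from $\widetilde Z$. It controls the conditionals but diverges as the noise vanishes. Carrillo *et al.* [3] bound the error of the Gaussian filter in weighted total variation for bounded model functions, and Calvello *et al.* [4] treat the ensemble Kalman filter for uniformly small perturbations of affine models. Del Moral and Gerber [5] give time-uniform bounds for a linearised Kalman filter when the measurement model is linear and injective. The constants in [3]–[5] depend on the noise covariances. General posterior perturbation bounds [6], [7] likewise depend on the likelihood and its normalising constant.

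Our main result, Theorem 7, improves (1) in two ways.

- It gives $\mathrm W_2(Z,\widetilde Z)\le (C_2^2-\Delta/2)^{1/2}$ for an explicit $\Delta\ge0$. Thus $C_1$ is not needed, the metric is stronger, and no second derivatives are assumed.
- It bounds the expected $\mathrm W_1$ and $\mathrm W_2$ errors of the *filtering distribution* in terms of $C_2$ and three matrices that the filter computes. The only matrix inverted is the innovation covariance.

Section VI shows that the first bound can be asymptotically exact and that the others are of optimal order, including a logarithmic factor. Corollary 8 treats several time-steps. Our posterior bounds are averages over the data, so they do not imply the fixed-data results of [3]–[7].

The proofs draw on earlier ideas. The coupling in Lemma 6 is based on classical statistical linearisation. Averaged distances between conditionals are studied in [8], and [9] bounds adapted Wasserstein distances by weighted total variation. The auxiliary Lemma 5 uses the obstacle decomposition that Ouyang, Spector, and Stockdale [10] applied to Riesz transforms, and which was carried to Gaussian space in [11], [12]. Related total variation estimates for Sobolev maps appear in [13].

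### B. Notational conventions

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\|\cdot\|$ for the spectral norm, and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. The Jacobian of $F$ is $J_F$, and $\log_+=\max(\log,0)$.

Throughout, $\xi$ is a standard Gaussian vector in $\mathbb R^d$ with law $\gamma$. The Sobolev space $H^1(\gamma)$ consists of the functions that belong to $L^2(\gamma)$ together with their weak first derivatives. We often omit the argument $\xi$.

## II. Non-linear Gaussian filtering

As in [1], the model is
$$
X=f(X_p)+U\in\mathbb R^n,\qquad Y=h(X)+V\in\mathbb R^m,
$$
where $X_p\sim\mathcal N(m_p,P_p)$, $U\sim\mathcal N(0,\Sigma_U)$, and $V\sim\mathcal N(0,\Sigma_V)$ are independent and have positive-definite covariances. Standardising these three vectors gives
$$
Z=(X,Y)=G(\xi),\qquad d=2n+m.
$$
Our only regularity assumption is $G\in H^1(\gamma)$. It follows from the hypothesis of [1, Thm. 8], and it also holds whenever $f$ and $h$ are Lipschitz.

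Let $\operatorname{pr}$ map a random vector to the Gaussian with the same mean and covariance. The exact Gaussian filter sets $\widetilde X=\operatorname{pr}X$ and
$$
\widetilde Z=(\widetilde X,\widetilde Y)=\operatorname{pr}\big(\widetilde X,h(\widetilde X)+V\big).
$$
Our upper bounds hold for *any* Gaussian $\widetilde Z$ with positive-definite covariance $\widetilde\Sigma$, so they also cover linearisation and numerical integration. Put
$$
S=\operatorname{Cov}\widetilde Y,\qquad K=\operatorname{Cov}(\widetilde X,\widetilde Y)S^{-1},\qquad P=\operatorname{Cov}\widetilde X-KSK^{\mathsf T}.
$$
The filter approximates the law $\pi_y$ of $X$ given $Y=y$ by
$$
\widetilde\pi_y=\mathcal N(\mu(y),P),\qquad \mu(y)=\mathbb E\widetilde X+K(y-\mathbb E\widetilde Y).
$$

## III. Wasserstein and Hellinger distances

The distance $\mathrm W_p$ is the smallest $L^p$-distance between random vectors with two given laws. We use its Kantorovich dual form [14, Thm. 5.10] and the following two results.

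**Proposition 1** ([15]). *If $L=\Sigma^{1/2}$, then*
$$
\mathrm W_2\big(\mathcal N(0,\Lambda),\mathcal N(0,\Sigma)\big)^2=\operatorname{tr}\Lambda+\operatorname{tr}\Sigma-2\operatorname{tr}\sqrt{L\Lambda L}.
$$

**Proposition 2** (Talagrand's inequality; [16]). *If $\mathcal N=\mathcal N(0,P)$, then $\mathrm W_2(\nu,\mathcal N)^2\le2\|P\|\,D_{\rm KL}(\nu\,\|\,\mathcal N)$ for every probability measure $\nu$.*

The Hellinger distance between laws with densities $p$ and $q$ is defined by $d_{\rm H}^2=\int(\sqrt p-\sqrt q)^2\le2$. It is a metric, it is weakly lower semicontinuous, and it does not increase under maps or Markov kernels. Its square is jointly convex, and $\int|p-q|\le2d_{\rm H}$.

The next lemma converts a Hellinger bound on joint laws into Wasserstein bounds on conditionals. Its second part uses the dual form of Proposition 2 from [17] and a scalar inequality in the spirit of the entropy–Hellinger comparison in [18].

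**Lemma 3.** *Let $Q\sim\mathcal N=\mathcal N(0,P)$ be independent of $Y^*$. Let $Y$ be another random vector, $\nu_y$ the law of $Q$ given $Y=y$, and $D=d_{\rm H}\big((Q,Y),(Q,Y^*)\big)$. Then*
$$
\mathbb E\,\mathrm W_1(\nu_Y,\mathcal N)\le(2+\sqrt2)\|P\|^{1/2}D+\sqrt{2\operatorname{tr}P}\,D^2, \tag{2}
$$
$$
\mathbb E\,\mathrm W_2(\nu_Y,\mathcal N)^2\le D^2\big(3\operatorname{tr}P+4\|P\|\log(2\mathrm e/D^2)\big). \tag{3}
$$

*Proof.* We may assume $D>0$. Let $p$ and $q$ be the densities of $(Q,Y)$ and $(Q,Y^*)$ with respect to a common measure. Set
$$
\omega=(\sqrt p-\sqrt q)^2,\qquad \Phi(x)=(|x|^2+\operatorname{tr}P)^{1/2}.
$$
Then $\int\omega=D^2$. Since $\omega\le p+q$, the $x$-marginal of $\omega$ is at most $2\mathcal N$.

In both parts we write a Wasserstein distance as a supremum over test functions. By separability, a fixed countable family attains the supremum for every $\nu$. Nearly optimal test functions can therefore be chosen measurably in $y$.

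For (2) we must bound $\int\varphi p$, where $\varphi(\cdot,y)$ is 1-Lipschitz and has mean zero under $\mathcal N$ for each $y$. We have $|\varphi(x,y)|\le\mathbb E|x-Q|\le\Phi(x)$, and the Gaussian Poincaré inequality gives $\int\varphi^2q\le\|P\|$. From $p-q=2\sqrt q(\sqrt p-\sqrt q)+\omega$ we get
$$
\int\varphi p=\int\varphi(p-q)\le2\|P\|^{1/2}D+\int\Phi\omega .
$$
The function $\Phi$ is 1-Lipschitz, so the Cauchy–Schwarz and Poincaré inequalities yield
$$
\int\Phi\omega\le D^2\,\mathbb E\Phi(Q)+D\sqrt{2\operatorname{Var}\Phi(Q)}\le\sqrt{2\operatorname{tr}P}\,D^2+\sqrt{2\|P\|}\,D.
$$
This proves (2).

For (3), write $\mathrm W_2(\nu,\mathcal N)^2=\sup\int\psi\,d\nu$. The supremum is over bounded continuous $\psi$ such that $\psi(x)\le\chi(x')+|x-x'|^2$ for some $\chi$ with $\int\chi\,d\mathcal N=0$. Integration in $x'$ gives $\psi\le\Phi^2$. Let $\lambda=2\|P\|$. Proposition 2, applied to the law proportional to $\mathrm e^{\psi/\lambda}\mathcal N$, gives $\int \mathrm e^{\psi/\lambda}d\mathcal N\le1$.

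We claim that for all $t\in\mathbb R$ and $p,q\ge0$,
$$
tp\le(\mathrm e^t-1)q+(2+\max(t,0))(\sqrt p-\sqrt q)^2. \tag{4}
$$
By homogeneity and continuity, take $q=1$ and $p=s^2$. If $t\ge0$, the minimum over $s$ of $(2+t)(s-1)^2-ts^2$ is $-t-t^2/2\ge1-\mathrm e^t$. If $t=-\tau<0$, the minimum of $2(s-1)^2+\tau s^2$ is $2\tau/(2+\tau)$, which is at least $1-\mathrm e^{-\tau}$ because $\tanh(\tau/2)\le\tau/2$.

Now let $\psi$ depend on $y$ and integrate (4) with $t=\psi/\lambda$:
$$
\int\psi p\le\int(2\lambda+\Phi^2)\omega=(4\|P\|+\operatorname{tr}P)D^2+\int|x|^2\omega.
$$
The $x$-marginal of $\omega/D^2$ has density at most $2/D^2$ with respect to $\mathcal N$. By Proposition 2, its second moment is at most $2\operatorname{tr}P+4\|P\|\log(2/D^2)$. This gives (3). ∎

## IV. Stein's method and Poincaré inequalities

We need two facts about functions of a Gaussian vector. The first is a standard refinement of the Poincaré inequality. See [19] for Hermite expansions and for the density of polynomials and of $C_c^\infty$ in Gaussian Sobolev spaces.

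**Proposition 4.** *Let $F\in H^1(\gamma)$ and $r=F-\mathbb EF-\mathbb E[J_F]\xi$. Then $r$ is orthogonal to all affine functions, and*
$$
2\,\mathbb E|r|^2\le\mathbb E|J_F-\mathbb EJ_F|^2,\qquad \mathbb E|F-\mathbb EF|^2\le\mathbb E|J_F|^2 .
$$

Indeed, the Hermite component $F_k$ of degree $k$ contributes $k\,\mathbb E|F_k|^2$ to $\mathbb E|J_F|^2$, and $r=\sum_{k\ge2}F_k$.

The second fact says that a small Sobolev perturbation of the identity nearly preserves $\gamma$. The perturbed map need not be invertible, and its law need not have a density.

**Lemma 5.** *If $v\colon\mathbb R^d\to\mathbb R^d$ belongs to $H^1(\gamma)$, then*
$$
d_{\rm H}\big(\xi+v(\xi),\xi\big)^2\le4\,\mathbb E\big[|v|^2+|J_v|^2\big].
$$

*Proof.* All integrals in this proof are with respect to $\gamma$. Define
$$
N\varphi=x\cdot\nabla\varphi-\operatorname{tr}\nabla^2\varphi,\qquad \mathcal D\varphi=(\nabla\varphi,\nabla^2\varphi)\in\mathbb R^d\times\mathbb R^{d\times d}.
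$$
The operator $N$ multiplies the Hermite component of degree $k$ by $k$. Hence, for polynomials $\varphi$,
$$
\int|\mathcal D\varphi|^2=\int(N\varphi)^2,\qquad \mathcal DN\varphi=\big((N+1)\nabla\varphi,\,(N+2)\nabla^2\varphi\big). \tag{5}
$$

*Step 1: a Stein identity.* By density and lower semicontinuity, we may assume $v\in C_c^\infty$ and replace $\xi+v(\xi)$ with
$$
F=c\,(\xi+v(\xi))+\sqrt{1-c^2}\,\xi',
$$
where $0<c<1$ and $\xi'$ is an independent copy of $\xi$. The law of $\xi+v(\xi)$ is dominated by $\gamma$ plus a compactly supported finite measure. Therefore $F$ has a bounded density $\rho$ with respect to $\gamma$.

Gaussian integration by parts in $\xi$ and $\xi'$ gives
$$
\mathbb E[N\varphi(F)]=\mathbb E\big[(cv,c^2J_v)\cdot\mathcal D\varphi(F)\big].
$$
Set $a(x)=\mathbb E[(cv,c^2J_v)\mid F=x]$ and $b=\rho a$. Then $b$ is bounded, and for all polynomials $\varphi$,
$$
\int\rho\,N\varphi=\int b\cdot\mathcal D\varphi. \tag{6}
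$$
By Jensen's inequality it suffices to prove $\int(\sqrt\rho-1)^2\le4\int\rho|a|^2$.

*Step 2: an obstacle problem.* For $u=(u_1,u_2)$ and $z=(z_1,z_2)$ in $H^1(\gamma)$, with values in $\mathbb R^d\times\mathbb R^{d\times d}$, let
$$
\mathcal E(u,z)=\int\big(J_u\cdot J_z+u_1\cdot z_1+2u_2\cdot z_2\big).
$$
The functional $\frac12\mathcal E(u,u)+2\int|u|-\int b\cdot u$ is convex, continuous, and coercive. Let $u$ be its minimiser and $\Omega=\{u\ne0\}$.

By optimality, the linear functional $z\mapsto\int b\cdot z-\mathcal E(u,z)$ is at most $2\int|z|$, with equality at $z=u$. It is thus represented by a function $\bar b$ with
$$
\mathcal E(u,z)=\int(b-\bar b)\cdot z,\qquad|\bar b|\le2,\qquad\bar b=2u/|u|\ \text{ on }\Omega.
$$
Interior elliptic regularity gives $u\in W^{2,2}_{\rm loc}$ [20, Thm. 8.8]. Weak derivatives vanish almost everywhere on level sets [20, Lem. 7.7], so the first and second derivatives of $u$ vanish almost everywhere on $\Omega^c$. In particular, $\bar b=b$ there.

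Take $z=u/\sqrt{|u|^2+t^2}$. This is the gradient of a convex function evaluated at $u$, and it is a positive multiple of $u$. Hence $\mathcal E(u,z)\ge0$. Letting $t\to0$ gives
$$
2\gamma(\Omega)\le\int_\Omega\rho|a|. \tag{7}
$$

*Step 3: the density outside $\Omega$.* By (5) and the Riesz representation theorem, there is a function $w$ with $\int w=0$ and $\int w^2\le\int|\bar b|^2$ such that $\int w\,N\varphi=\int\bar b\cdot\mathcal D\varphi$ for all polynomials. Equations (5) and (6) give
$$
\int(\rho-1-w)N\varphi=\mathcal E(u,\mathcal D\varphi)=\int u\cdot\mathcal DN\varphi.
$$
Every polynomial is a constant plus some $N\varphi$. Hence $\int(\rho-1-w)\psi=\int u\cdot\mathcal D\psi$ for all polynomials $\psi$, and by density for all $\psi\in C_c^\infty$.

Integration by parts now expresses $\rho-1-w$ as a combination of $u$ and its first two derivatives, with smooth coefficients. Consequently $\rho=1+w$ almost everywhere on $\Omega^c$. Since $\int(\rho-1-w)=0$, we also have $\int_\Omega\rho=\int_\Omega(1+w)$.

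*Step 4: conclusion.* Write
$$
\alpha^2=\gamma(\Omega),\qquad\beta^2=\int_\Omega w^2,\qquad\kappa^2=\int_{\Omega^c}(\rho-1)^2,\qquad M=\int_\Omega\rho.
$$
Steps 2 and 3 give $M\le\alpha^2+\alpha\beta$ and $\beta^2+\kappa^2\le4\alpha^2+\int_{\Omega^c}|b|^2$.

On $\Omega^c$ we have $5|b|^2\le(\rho-1)^2+16\rho|a|^2$. This is immediate if $\rho\le16/5$. Otherwise, $|b|\le2$ implies
$$
(5-16/\rho)|b|^2\le20-64/\rho\le4\rho-12\le(\rho-1)^2.
$$
It follows that
$$
5\beta^2+4\kappa^2-20\alpha^2\le16\int_{\Omega^c}\rho|a|^2.
$$
On $\Omega$, inequality (7) and $24|a|\le16|a|^2+9$ give
$$
48\alpha^2-9M\le16\int_\Omega\rho|a|^2.
$$
Add these two inequalities and use $\int(\sqrt\rho-1)^2\le\kappa^2+\alpha^2+M$:
$$
16\int\rho|a|^2-4\int(\sqrt\rho-1)^2\ge5\beta^2+24\alpha^2-13M\ge5\beta^2-13\alpha\beta+11\alpha^2.
$$
The last form is non-negative because $13^2<4\cdot5\cdot11$. ∎

## V. Wasserstein bounds for Gaussian filters

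The plan is to realise $\widetilde Z$ as an affine function of the same noise $\xi$ that generates $Z$. Let
$$
B=\mathbb EJ_G,\qquad\Lambda=BB^{\mathsf T},\qquad\Upsilon=\mathbb E[J_GJ_G^{\mathsf T}],\qquad\Delta=\operatorname{tr}(\Upsilon-\Lambda)=\mathbb E|J_G-B|^2.
$$
In the notation of [1, Lem. 6], $\Lambda=\mathbf A_1+\mathbf B_1+\mathbf C_{\mathbf V}$ and $\Upsilon=\mathbf A_2+\mathbf C_{\mathbf V}$. With $L=\widetilde\Sigma^{1/2}$, the second constant in (1) is
$$
C_2=\Big(|\mathbb EZ-\mathbb E\widetilde Z|^2+\operatorname{tr}\Upsilon+\operatorname{tr}\widetilde\Sigma-2\operatorname{tr}\sqrt{L\Lambda L}\Big)^{1/2}. \tag{8}
$$

The columns of $B$ belonging to $U$ and $V$ form an invertible block-triangular matrix, so $\Lambda$ is positive-definite. Define
$$
\widetilde B=L(L\Lambda L)^{-1/2}LB,\qquad Z^*=(X^*,Y^*)=\mathbb E\widetilde Z+\widetilde B\xi,\qquad R=(R_X,R_Y)=Z-Z^*.
$$
The following lemma identifies $C_2$ as a Sobolev norm of $R$.

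**Lemma 6.** *The vectors $Z^*$ and $\widetilde Z$ have the same law, and*
$$
|\mathbb ER|^2+\mathbb E|J_R|^2=C_2^2,\qquad\|R\|_2^2\le C_2^2-\Delta/2=:C_0^2.
$$

*Proof.* Direct computation gives $\widetilde B\widetilde B^{\mathsf T}=\widetilde\Sigma$ and $\operatorname{tr}(\widetilde BB^{\mathsf T})=\operatorname{tr}\sqrt{L\Lambda L}$. The first identity gives the law of $Z^*$. Expanding $\mathbb E|J_G-\widetilde B|^2$ and using both identities gives (8).

Let $r=G-\mathbb EG-B\xi$. By orthogonality,
$$
C_2^2=|\mathbb ER|^2+|B-\widetilde B|^2+\Delta,\qquad\|R\|_2^2=|\mathbb ER|^2+|B-\widetilde B|^2+\|r\|_2^2.
$$
Proposition 4 gives $\|r\|_2^2\le\Delta/2$. ∎

Suppose for a moment that $\widetilde Z=\operatorname{pr}Z$, as is the case for the exact filter when $f$ is affine. Then $\mathbb ER=0$ and $\widetilde\Sigma=\Lambda+\operatorname{Cov}r$. By Proposition 1, $|B-\widetilde B|$ is the $\mathrm W_2$-distance between $\mathcal N(0,\Lambda)$ and $\mathcal N(0,\widetilde\Sigma)$. Adding independent Gaussian noise shows that this distance is at most $\|r\|_2$. Thus in this case
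$$
\|R\|_2^2\le2\|r\|_2^2,\qquad C_0^2\le\Delta,\qquad C_2^2\le\tfrac32\Delta. \tag{9}
$$

Returning to the general case, we measure the posterior error through
$$
\delta=\|R_X-KR_Y\|_2,\qquad\varepsilon=\big(|S^{-1/2}\mathbb ER_Y|^2+\mathbb E|S^{-1/2}J_{R_Y}|^2\big)^{1/2}.
$$
Lemma 6 implies
$$
\delta\le\sqrt{1+\|K\|^2}\;C_0,\qquad\varepsilon\le\|S^{-1}\|^{1/2}C_2. \tag{10}
$$

**Theorem 7.** *If $G\in H^1(\gamma)$, then*
$$
\mathrm W_1(Z,\widetilde Z)\le\mathrm W_2(Z,\widetilde Z)\le\sqrt{C_2^2-\Delta/2}. \tag{11}
$$
*Moreover, with expectations taken over the true measurement $Y$,*
$$
\mathbb E\,\mathrm W_1(\pi_Y,\widetilde\pi_Y)\le\delta+10\,\|P\|^{1/2}\,\varepsilon+12\sqrt{\operatorname{tr}P}\;\varepsilon^2, \tag{12}
$$
$$
\big(\mathbb E\,\mathrm W_2(\pi_Y,\widetilde\pi_Y)^2\big)^{1/2}\le\delta+8\varepsilon\sqrt{\operatorname{tr}P+\|P\|\log_+(1/\varepsilon)}. \tag{13}
$$
*The right-hand sides increase with $\delta$ and $\varepsilon$, which may therefore be replaced with the bounds in (10).*

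*Proof.* The coupling $(Z,Z^*)$ and Lemma 6 give (11).

Let $\widetilde B_X$ and $\widetilde B_Y$ be the two row blocks of $\widetilde B$, and set
$$
Q=X^*-\mu(Y^*)=(\widetilde B_X-K\widetilde B_Y)\xi.
$$
Because $(\widetilde B_X-K\widetilde B_Y)\widetilde B_Y^{\mathsf T}=0$, the vector $Q\sim\mathcal N(0,P)$ is independent of $Y^*$.

Define $v=\widetilde B_Y^{\mathsf T}S^{-1}R_Y$. Then $\widetilde B_Yv=R_Y$ and $(\widetilde B_X-K\widetilde B_Y)v=0$. Hence the affine map that sends $\xi$ to $(Q,Y^*)$ sends $\xi+v(\xi)$ to $(Q,Y)$. Since $\widetilde B_Y\widetilde B_Y^{\mathsf T}=S$, we have $|v|=|S^{-1/2}R_Y|$ and $|J_v|=|S^{-1/2}J_{R_Y}|$. Proposition 4 gives $\mathbb E[|v|^2+|J_v|^2]\le2\varepsilon^2$, and so Lemma 5 yields
$$
D^2:=d_{\rm H}\big((Q,Y),(Q,Y^*)\big)^2\le8\varepsilon^2. \tag{14}
$$

Next, observe that
$$
X=\mu(Y)+Q+(R_X-KR_Y). \tag{15}
$$
Let $\nu_y$ be the law of $Q$ given $Y=y$. Conditioning (15) on $Y$ and using the triangle inequality gives, for $p=1,2$,
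$$
\big(\mathbb E\,\mathrm W_p(\pi_Y,\widetilde\pi_Y)^p\big)^{1/p}\le\delta+\big(\mathbb E\,\mathrm W_p(\nu_Y,\mathcal N(0,P))^p\big)^{1/p}.
$$
For $p=1$, inequalities (2) and (14) give (12), since $(2+\sqrt2)\sqrt8<10$ and $8\sqrt2<12$.

For $p=2$, the right-hand side of (3) is increasing in $D^2\in(0,2]$, and $D^2\le\min(2,8\varepsilon^2)$. It is therefore at most
$$
8\varepsilon^2\big(3\operatorname{tr}P+4\|P\|+8\|P\|\log_+(1/\varepsilon)\big).
$$
Since $\|P\|\le\operatorname{tr}P$, this gives (13). ∎

For an affine model and the exact filter, $C_2=0$ and all three bounds vanish. For the exact filter in general, $S\ge\operatorname{Cov}h(\widetilde X)$. The bounds thus stay bounded as $\Sigma_V\to0$ whenever this last covariance is invertible.

The theorem can be iterated. Run the model and the exact filter for $k$ steps from the same Gaussian initial law, and let $\pi_k$ and $\widetilde\pi_k$ be the true and approximate filtering distributions. At step $j$, the numbers $\delta$ and $\varepsilon$ are computed from the filter's current Gaussian prior and so depend on $y_1,\dots,y_{j-1}$. Let $\delta_j$ and $\varepsilon_j$ be their root mean squares when each measurement is drawn from the filter's own predictive Gaussian. These can be evaluated without knowing the true filter. Let $\overline{\mathrm W}_1$ be the Wasserstein distance for the metric $\min(|x-x'|,1)$.

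**Corollary 8.** *Let $f$ and $h$ be Lipschitz, and let $L_f=\operatorname{Lip}(\Sigma_U^{-1/2}f)$. Under the true law of the measurements,*
$$
\mathbb E\,\overline{\mathrm W}_1(\pi_k,\widetilde\pi_k)\le\delta_k+L_f\sum_{j<k}\delta_j+6\sum_{j\le k}\varepsilon_j.
$$

*Proof.* Let $p_j$ be the true law of $(Y_1,\dots,Y_j,X_j)$, and let $T$ be the kernel that advances the true model by one step, so that $p_{j+1}=p_jT$.

Draw $y_1,\dots,y_{j-1}$ from the filter's predictive laws and carry out the construction in the proof of Theorem 7. Appending $(Y^*,X^*)$, $(Y,X)$, or $(Y,\mu(Y)+Q)$ to these measurements defines laws $q_j$, $q_j'$, and $q_j''$, respectively. Then $q_1'=p_1$ and $q_{j+1}'=q_jT$.

By (14), $d_{\rm H}(q_j'',q_j)\le\sqrt8\,\varepsilon_j$. By (15), the laws $q_j'$ and $q_j''$ have a coupling with equal measurements and with states at $L^2$-distance $\delta_j$. We also have
$$
d_{\rm H}\big(\mathcal N(f(x),\Sigma_U),\mathcal N(f(x'),\Sigma_U)\big)^2=2-2\mathrm e^{-|\Sigma_U^{-1/2}(f(x)-f(x'))|^2/8}\le L_f^2|x-x'|^2/4,
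$$
so convexity gives $d_{\rm H}(q_j'T,q_j''T)\le L_f\delta_j/2$. Therefore
$$
d_{\rm H}(p_{j+1},q_{j+1}')\le d_{\rm H}(p_j,q_j')+L_f\delta_j/2+\sqrt8\,\varepsilon_j.
$$

Let $\varphi(y_1,\dots,y_k,\cdot)$ be 1-Lipschitz for the truncated metric and centred under $\widetilde\pi_k$. Then $|\varphi|\le1$ and $\int\varphi\,dq_k=0$. Passing through $q_k'$ and $q_k''$ gives
$$
\int\varphi\,dp_k\le2d_{\rm H}(p_k,q_k')+\delta_k+2\sqrt8\,\varepsilon_k.
$$
Sum the recursion, note that $2\sqrt8<6$, and use duality as in Lemma 3. ∎

## VI. Sharpness of the bounds

In this section $m=1$, $f$ is the identity, $m_p=0$, $P_p=\Sigma_U=I/2$, and $\Sigma_V=\sigma^2$. Thus $X\sim\mathcal N(0,I)$, and the exact filter has $\widetilde Z=\operatorname{pr}Z$. Subscripts on $X$ now denote coordinates.

**Proposition 9.** *Let $n=1$, $h(x)=\theta(x^2-1)/\sqrt2$, and $\sigma=\theta^2$. Then $\mathrm W_2(Z,\widetilde Z)/C_0\to1$ as $\theta\to0$.*

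*Proof.* Here $\Delta=2\theta^2$, so (9) gives $C_0\le\sqrt2\,\theta$. Write $\widetilde Z=(\zeta_1,\theta\sqrt{1+\theta^2}\,\zeta_2)$ with independent standard Gaussians $\zeta_1,\zeta_2$.

The vector $Z$ lies within $|V|$ of the graph $\Gamma$ of $h$, so $\mathrm W_2(Z,\widetilde Z)\ge\|\operatorname{dist}(\widetilde Z,\Gamma)\|_2-\theta^2$. The abscissa of a point of $\Gamma$ nearest to $\widetilde Z$ tends to $\zeta_1$. Hence
$$
\liminf_{\theta\to0}\theta^{-1}\operatorname{dist}(\widetilde Z,\Gamma)\ge|\zeta_2-(\zeta_1^2-1)/\sqrt2|.
$$
The right-hand side has second moment 2. Fatou's lemma and (11) complete the proof. ∎

In this example the constant $C_1$ in (1) is of order $\theta^{-3}$.

The next proposition shows that none of the terms involving $\varepsilon$ in (12) and (13) can be reduced by more than a constant factor.

**Proposition 10.** *There is an absolute constant $c>0$ with the following property. For every $n\ge2$ and $0<\theta\le1/2$, there are two models with Lipschitz $h$ and $\sigma>0$ in which $\|P\|=1$, $\operatorname{tr}P\le n$, and $\varepsilon\le3\theta$, while $\delta$ and $\mathrm W_2(Z,\widetilde Z)$ are as small as desired. In the first,*
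$$
\mathbb E\,\mathrm W_1(\pi_Y,\widetilde\pi_Y)\ge c\theta.
$$
*In the second,*
$$
\mathbb E\,\mathrm W_1(\pi_Y,\widetilde\pi_Y)\ge c\sqrt n\,\theta^2,\qquad\mathbb E\,\mathrm W_2(\pi_Y,\widetilde\pi_Y)^2\ge c\theta^2\big(n+\log(1/\theta)\big).
$$

*Proof.* Both models have $h(x)=x_1+\eta(x)$, where $\mathbb E|\nabla\eta(X)|^2\le\theta^2$ and $\eta_*=\sup|\eta|$ is arbitrarily small.

The Poincaré inequality gives $\sqrt S\ge1-\theta\ge1/2$. Since $P=I-SKK^{\mathsf T}$ is positive-semidefinite and $n\ge2$, we have $\|K\|\le2$, $\|P\|=1$, and $\operatorname{tr}P\le n$. Also $\Delta\le\theta^2$ and $\|r\|_2\le\eta_*$. Thus (9) and (10) give
$$
\varepsilon\le\sqrt6\,\theta,\qquad \mathrm W_2(Z,\widetilde Z)\le\|R\|_2\le\sqrt2\,\eta_*,\qquad \delta\le\sqrt5\,\|R\|_2.
$$

Write $X'=(X_2,\dots,X_n)$. The corresponding coordinates of $\mu(Y)$ are $\operatorname{Cov}(X',\eta(X))(Y-\mathbb EY)/S$, whose $L^2$-norm is at most $2\eta_*$. For any measurable $e\colon\mathbb R\to\mathbb R^{n-1}$ with $|e|\le1$, testing against $x\mapsto e(y)\cdot x'$ gives
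$$
\mathbb E\big[|e(Y)|\,\mathrm W_1(\pi_Y,\widetilde\pi_Y)\big]\ge\mathbb E[e(Y)\cdot X']-2\eta_*. \tag{16}
$$
Both constructions use the triangular wave $s(x)=\operatorname{dist}(x,2\ell\mathbb Z)$ with small $\ell>0$.

*First model.* Let $\lambda(x_2)=\frac\theta2\min(\max(x_2,0),1)$ and $\eta(x)=\lambda(x_2)s(x_1)$. The gradient condition holds for $\ell\le1$.

The map $x_1\mapsto x_1+\lambda s(x_1)$ is an increasing bijection of each cell $[2j\ell,(2j+2)\ell]$. The preimage of the left half of a cell has length $\ell/(1+\lambda)$. Let $e(y)=(-1,0,\dots,0)$ on the left halves and $e(y)=0$ elsewhere.

Let $\sigma\to0$ and then $\ell\to0$. The position of $X_1$ within its cell becomes uniform, so the right-hand side of (16) tends to
$$
-\mathbb E\frac{X_2}{2(1+\lambda(X_2))}=\mathbb E\frac{X_2\lambda(X_2)}{2(1+\lambda(X_2))}\ge\frac\theta5\,\mathbb E\big[X_2\mathbf 1_{\{X_2\ge1\}}\big]>\frac\theta{21}.
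$$

*Second model.* Put $p=\theta^2/3$ and define $t$ by $\mathbb P(X_2\ge t)=p$. Then $t\ge1$, and $t^2\sim2\log(1/p)$ as $p\to0$. Hence
$$
A^2:=t^2+2(n-2)/\pi\ge c'\big(n+\log(1/\theta)\big)
$$
for an absolute constant $c'>0$. Jensen's inequality, applied to $(|X_2|,\dots,|X_n|)$, gives $\mathbb E[|X'|\mathbf 1_{\{X_2\ge t\}}]\ge pA$.

There are a Lipschitz function $\kappa\colon\mathbb R^{n-1}\to[0,1]$ and a continuous map $u$ from $\mathbb R$ to the closed unit ball of $\mathbb R^{n-1}$ such that
$$
\mathbb E\big[u(\kappa(X'))\cdot X'\,\mathbf 1_{\{X_2\ge t\}}\big]\ge pA/2.
$$
To obtain them, choose finitely many small disjoint closed cubes that carry nearly all the mass of $\{x_2\ge t\}$. Let $\kappa$ take a different constant value on each cube, and let $u$ send that value to the direction of the cube's centre.

Choose a Lipschitz $\chi\colon\mathbb R\to[0,1]$ that equals 1 exactly on $[t,\infty)$ and satisfies $\mathbb P(\chi(X_2)>0)\le2p$. Set
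$$
\eta(x)=\chi(x_2)s(x_1)+\tau\kappa(x'),\qquad\sigma=\tau^2.
$$
For small $\ell$ and $\tau$ we have $\mathbb E|\nabla\eta(X)|^2\le2p+(\ell\operatorname{Lip}\chi+\tau\operatorname{Lip}\kappa)^2\le\theta^2$.

The event $\mathcal F=\{X_2\ge t,\ s'(X_1)=-1\}$ has probability $p/2$ by symmetry. The variable $X_1+\chi(X_2)s(X_1)$ lies in $2\ell\mathbb Z$ on $\mathcal F$. Outside $\mathcal F$ it almost surely does not, because its slope in $X_1$ is non-zero there.

Let $\langle y\rangle\in[-\ell,\ell)$ be the remainder of $y$ modulo $2\ell$, and set
$$
e(y)=\mathbf 1_{\{|\langle y\rangle|\le2\tau\}}\,u(\langle y\rangle/\tau).
$$
As $\tau\to0$, we have $e(Y)\to\mathbf 1_{\mathcal F}\,u(\kappa(X'))$ almost surely. By dominated convergence and the independence of $X_1$ and $X'$, the limit of $\mathbb E[e(Y)\cdot X']$ is at least $pA/4$. Taking first $\ell$ and then $\tau$ small, we obtain from (16)
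$$
\mathbb E\big[|e(Y)|\,\mathrm W_1(\pi_Y,\widetilde\pi_Y)\big]\ge pA/5,\qquad\mathbb E|e(Y)|\le p. \tag{17}
$$
Thus $\mathbb E\,\mathrm W_1\ge pA/5$. The Cauchy–Schwarz inequality gives $\mathbb E\,\mathrm W_2^2\ge\mathbb E\,\mathrm W_1^2\ge pA^2/25$. ∎

These models have two further consequences. First, the joint Wasserstein distance alone cannot control the posterior error uniformly in the noise, so (12) and (13) do not follow from (11). Second, (17) shows that some measurements give an error of at least $A/5$, however small $\theta$ is. The average over $Y$ in Theorem 7 therefore cannot be replaced with a supremum.

## VII. Numerical examples

Consider first the two growth models of [1, Sec. VI]. The table uses the Monte Carlo values reported there, which we have not recomputed. Its last column is a lower bound on the joint distance, so (11) is within a factor of about three of the truth.

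| Model | Bound (1) | $C_2$, which dominates (11) | $\mathrm W_1(Y,\widetilde Y)$ |
|---|---|---|---|
| $f_1$ | 2267 | ≈ 1.4 | ≈ 0.45 |
| $f_2$ | 663 | ≈ 1.4 | ≈ 0.48 |

For the filtering distribution, take the setting of Section VI with $n=2$ and $h(x)=x_1+\theta(x_2^2-1)/\sqrt2$. Then $\Delta=2\theta^2$, $S\ge1$, $\|K\|\le1$, $\|P\|=1$, and $\operatorname{tr}P\le2$. Equations (9) and (10) give $\delta\le2\theta$ and $\varepsilon\le\sqrt3\,\theta$. Hence, for every $\sigma$,
$$
\mathbb E\,\mathrm W_1(\pi_Y,\widetilde\pi_Y)\le19.4\,\theta+51\,\theta^2.
$$
The divergence formula of [2], combined with the chain rule and Proposition 2, gives instead the bound $\sqrt{\log(1+\theta^2/\sigma^2)}$. For $\theta=10^{-3}$ the two compare as follows.

| $\sigma$ | $10^{-1}$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ | $\to0$ |
|---|---|---|---|---|---|
| From [2] | 0.01 | 0.10 | 0.83 | 2.15 | $\infty$ |
| From (12) | 0.02 | 0.02 | 0.02 | 0.02 | 0.02 |

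The divergence bound is preferable when the noise masks the non-linearity, and Theorem 7 is preferable when the sensor is accurate.

## VIII. Conclusion

The constant $C_2$ of [1] is a Sobolev distance between the model and an affine copy of its Gaussian approximation. For this reason it bounds the joint error by itself, and it also controls the filtering distribution without help from the measurement noise. The resulting one-step rates are optimal, although we have not optimised the numerical constants in (12) and (13). The bound of Corollary 8 grows with the number of steps. We do not know under what conditions the error can be bounded uniformly in both time and noise level.
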